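# Optimal Comparison of Fractile Graphs Using Concentration Curves and Interpenetrating Subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fractile graphs compare two regressions whose covariates are measured on unrelated scales. We determine, up to constant factors, how many observations are needed to detect a given difference between two such graphs. The response takes values in $[0,1]$, and the graphs have $p$-variation at most one, a condition that does not depend on the covariate scale. Consider any sufficiently small multiple of a difference that has finite $p$-variation and vanishes near the extreme fractiles. The necessary and sufficient sample size is the inverse square of the $p$-variation of the difference between the two concentration curves. For $p=1$ this distance is Mahalanobis' separation area. For $p=\infty$, where the graphs are unrestricted, it is equivalent to the Kolmogorov distance. We then prove that a single test can attain this sample size against all such differences if and only if $p>4/3$. Our test requires no knowledge of $p$ or of the difference, and it holds its level in finite samples without smoothness assumptions. Minimax separation rates for smooth periodic differences follow.

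*AMS (2000) subject classification.* Primary 62G10; secondary 62G08, 62G30, 62C20.

*Keywords and phrases.* Concentration curves, concomitants, fractile graphical analysis, interpenetrating subsamples, omnibus tests, $p$-variation.

## 1 Introduction: Detectable Differences

Mahalanobis (1960) wanted to know whether patterns of household consumption had changed between two rounds of a survey. Prices had moved, so he matched households by their position in the expenditure distribution. Let $(X_a,Y_a)$, $a=1,2$, be two populations in which $X_a$ has a continuous distribution function $F_a$. His idea leads to the *fractile graphs*
$$m_a(t)=E\{Y_a\mid F_a(X_a)=t\},\qquad 0\le t\le1,$$
and to the hypothesis $H_0:m_1=m_2$. Sen (2005) estimated the graphs by kernel smoothing and proposed bootstrap and swap tests, to be examined over a range of bandwidths. That paper has no theory for their level or power. We take up the question behind it: which differences $\Delta=m_1-m_2$ can be detected, and by which test?

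If $F_1$ and $F_2$ were known, the answer would be classical. A test designed for one $\Delta$ would need of the order of $1/\int\Delta^2$ observations. No single test would come within a constant factor of this for all $\Delta$ (see Ingster, 1987, and Janssen, 2000). The choice of a bandwidth is in effect a choice of which alternatives to favour.

Both conclusions change when the $F_a$ are unknown. Sample fractiles are displaced by amounts of order $n^{-1/2}$, and a displaced graph can look like a different graph. What matters is then the function
$$A(t)=\int_0^t\Delta(u)\,du,$$
the difference between the two (unnormalized) *concentration curves*.

Suppose that the responses lie in $[0,1]$ and that both graphs have $p$-variation at most one. For small differences vanishing near $0$ and $1$, we show that the required sample size is of order $v_p(A)^{-2}$, where $v_p$ denotes $p$-variation. Thus the seminorm that limits the roughness of the graphs, when applied to the concentration curves, measures the information in the data. We also show that the conflict between alternatives disappears precisely when $p>4/3$. In that range one test needs, against each such difference, only a constant multiple of the sample size of the best test designed for it.

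Section 2 defines the classes of graphs and the estimates. Section 3 treats a given difference, and Section 4 treats all differences at once. All proofs are in Section 5.

## 2 Scale-Free Roughness and Smooth Estimates

Throughout, $0\le Y_a\le1$, as for Mahalanobis' budget shares. We observe independent random samples of size $n$ from the two populations. We fix $\alpha\in(0,1/2)$ and $\eta\in(0,1/4]$.

An assumption on the graphs should survive increasing transformations of the horizontal axis. The $p$-variation
$$v_p(f)=\sup_{0\le t_0<\dots<t_j\le1}\Big\{\sum_{i=1}^j|f(t_i)-f(t_{i-1})|^p\Big\}^{1/p},\qquad v_\infty(f)=\sup_{s,t}|f(t)-f(s)|,$$
has this property. It is nonincreasing in $p$, and it is finite for functions that are Hölder continuous of order $1/p$. For $1\le p\le\infty$ and $L\ge1$, let
$$\mathcal M(p,L)=\{m:[0,1]\to[0,1]\ :\ v_p(m)\le L\}.$$
The class $\mathcal M(1,1)$ contains all monotone graphs, and $\mathcal M(\infty,1)$ contains all graphs. Define the norm
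$$d(\Delta)=d_{p,L}(\Delta)=\max\{v_\infty(A),\ v_p(A)/L\}. \tag{1}$$
Note that $d(\Delta)\le v_1(A)=\|\Delta\|_1\le\|\Delta\|_2$, and that $d(\Delta)=v_p(A)$ when $L=1$.

For smoothing, functions on $[0,1)$ are extended with period one. Let $\mathcal T_k$ be the space of real trigonometric polynomials of degree at most $k$, with the $L_2[0,1]$ inner product. Let $P_k$ be the orthogonal projection onto it. Write $f^\wedge(l)$ for Fourier coefficients, and let $\Lambda$ multiply the $l$-th coefficient by $(1+|l|)^{-1}$.

Fix an even Schwartz kernel $K$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put
$$V_kf(t)=\int_{\mathbb R}kK(kx)f(t-x)\,dx,\qquad K_k(t)=\sum_{j\in\mathbb Z}kK(k(t+j)).$$
The operator $V_k$ is self-adjoint, fixes $\mathcal T_k$ and takes values in $\mathcal T_{2k}$.

Given a sample of size $\nu\ge2$, let $Y_{[i]}$ be the response paired with the $i$-th smallest covariate. We use the Priestley–Chao type estimate
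$$\widehat m(t)=\frac1\nu\sum_{i=1}^\nu Y_{[i]}\,K_{2k}\Big(t-\frac{i-1}{\nu-1}\Big). \tag{2}$$

## 3 The Sample Size for a Given Difference

A test may be randomized and may use the covariate values as well as their ranks. It has *level $\alpha$ over $\mathcal M(p,L)$* if it rejects with probability at most $\alpha$ whenever $m_1=m_2\in\mathcal M(p,L)$. It *detects* $\Delta$ if it rejects with probability at least $1-\alpha$ whenever $m_1,m_2\in\mathcal M(p,L)$ and $m_1-m_2=\Delta$. Let $N(\Delta)$ be the least $n$ at which some level $\alpha$ test detects $\Delta$. That test may be chosen with knowledge of $\Delta$, $p$ and $L$.

For nonzero $\Delta\in L_2$, let $\kappa(\Delta)$ be the least $k\ge1$ such that $\|\Delta-P_k\Delta\|_2\le d(\Delta)/2$. This number is finite and is unchanged when $\Delta$ is multiplied by a nonzero constant. We use two conditions.

(R) $\kappa(\Delta)^2\,d(\Delta)\le1$.

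(I) $\Delta$ vanishes outside $[\eta,1-\eta]$, $\|\Delta\|_\infty\le1/8$ and $v_p(\Delta)\le L/2$.

Condition (R) says that $\Delta$ does not oscillate too rapidly for its size. It holds for all small multiples of any nonzero $\Delta$. Condition (I) leaves room for $\Delta$ within the class, and it excludes the extreme fractiles, where ranks are more precise.

**Theorem 3.1** *Let $1\le p\le\infty$ and $L\ge1$. Under (R),*
$$N(\Delta)\le C\,d(\Delta)^{-2},$$
*where $C$ depends only on $\alpha$. Under (R) and (I),*
$$N(\Delta)\ge c\,d(\Delta)^{-2},$$
*where $c>0$ depends only on $\alpha$ and $\eta$.*

**Corollary 3.2** *Let $\Delta$ be nonzero, vanish outside $[\eta,1-\eta]$ and have finite $p$-variation. Then, for all sufficiently small $\epsilon>0$,*
$$c\le \epsilon^2d(\Delta)^2\,N(\epsilon\Delta)\le C .$$

Three cases illustrate the result, all with $L=1$.

1. For $p=1$ we have $d(\Delta)=\int|m_1-m_2|$. Mahalanobis' separation area is therefore the distance that determines the sample size.

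2. For $p=\infty$, $d(\Delta)$ lies between $\sup|A|$ and $2\sup|A|$. By Lemma 5.1(b), the Kolmogorov–Smirnov comparison of the sample concentration curves detects $\Delta$ with $O(d(\Delta)^{-2})$ observations. So, for unrestricted graphs, no smoothing method improves on its order against any difference satisfying (R) and (I).

3. A wave of small height $\epsilon$ with $j$ oscillations in $[1/4,3/4]$ requires of the order of $j^{2-2/p}\epsilon^{-2}$ observations. With known $F_a$, the order would be $\epsilon^{-2}$ for every $j$.

## 4 Comparison by a Single Test

Tests for regression curves on a common covariate scale are well developed; see e.g., Neumeyer and Dette (2003), and Tygert (2021) for cumulative plots. Sen and Chaudhuri (2012) extended the fractile transformation to several covariates. Limit theorems for cumulative sums of concomitants go back to Bhattacharya (1974); see also Davydov and Egorov (2000). Gayraud and Tribouley (2009) obtained minimax rates for rank tests of smooth copula densities. Perturbing an unknown marginal distribution is a standard source of semiparametric lower bounds (Bickel et al., 1993), and $p$-variation norms for empirical processes were studied by Dudley (1992). We know of no earlier determination of $N(\Delta)$, or of the threshold $4/3$ below.

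*4.1. The swap method and displaced fractiles.* The swap method of Sen (2005) exchanges the two responses of each rank independently. This ignores the displacement that neighbouring ranks share, and the test can fail completely.

Take $Y_a=F_a(X_a)$, so that $H_0$ holds. Use Nadaraya–Watson weights $W_i(t)$, with a continuous compactly supported density positive at zero and a common bandwidth satisfying $h_n\to0$ and $nh_n\to\infty$. The differences $e_i$ between responses of equal rank are differences of uniform order statistics. Hence $n\int(\sum W_ie_i)^2$ converges in law to $2\int B^2$, where $B$ is a Brownian bridge. After swapping, its conditional mean is at most $n\max_ie_i^2\,\sup_t\sum W_i(t)^2=o_P(1)$. The swap P-value therefore tends to zero in probability under this null hypothesis.

*4.2. A test based on interpenetrating subsamples.* We return to Mahalanobis' device of independent subsamples. The calibration by signs is in the spirit of Hartigan (1969). Learning a direction from one part of the data and testing it on another is used, for example, by Kim and Ramdas (2024). The steps are as follows.

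- Replace each response $Y$, independently, by a Bernoulli variable with success probability $Y$. This leaves the fractile graphs unchanged.

- Let $r$ be the least integer with $2^{-r}\le\alpha$. Without reference to the data, split each sample into $r+2$ subsamples of size $\nu=\lfloor n/(r+2)\rfloor$, and put $k=\lfloor\nu^{1/4}\rfloor$. If $\nu<2$, accept $H_0$.

- Compute (2) from each subsample, ranking within that subsample. For population $a$, call the estimates $\widetilde m_a,\widehat m_{a0},\dots,\widehat m_{ar}$. Put $D_j=P_k(\widehat m_{1j}-\widehat m_{2j})$.

- For bounded $f$ and $\psi\in\mathcal T_k$, write $G_f\psi=\Lambda P_k(f\psi')$. Define maps from $\mathcal T_k$ to $\mathcal T_k^3$ by
$$J\psi=(\psi,\ G_{\widetilde m_1}\psi,\ G_{\widetilde m_2}\psi),\qquad \Gamma=J(J^*J)^{-1}.$$

- Let $Q$ multiply the $l$-th Fourier coefficient of each component by
$$w_l=\frac{1}{(1+|l|)^{1/2}\log(e+|l|)} . \tag{3}$$

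- Compute the score $\widehat\psi=\Gamma^*Q\,\Gamma D_0$. Reject $H_0$ if $\langle\widehat\psi,D_j\rangle>0$ for every $j=1,\dots,r$.

The vector $\Gamma D_0$ is the least-norm explanation of the observed difference as a change in the response together with displacements of the two fractile scales. The weights (3) decay just fast enough to be square summable.

*4.3. Optimality.* The test depends on none of $\Delta$, $p$ and $L$.

**Theorem 4.1** *(a) For every $n$ and every pair of populations with $m_1=m_2$, the test rejects with probability at most $2^{-r}\le\alpha$.*

*(b) Let $p_0>4/3$. There is a constant $C$, depending only on $\alpha$ and $p_0$, with the following property. For all $p\ge p_0$, all $L\ge1$ and all $\Delta$ satisfying (R), the test detects $\Delta$ over $\mathcal M(p,L)$ whenever $n\ge C\,d_{p,L}(\Delta)^{-2}$.*

Brownian paths have finite $p$-variation only for $p>2$, so one might expect the threshold to be $2$. It is lower because products of independent estimates cancel much of the noise. It cannot be lowered further.

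**Theorem 4.2** *Let $1\le p\le4/3$, $L\ge1$ and $H,\zeta>0$. There is a finite family of step functions $\Delta$, each vanishing outside $[1/4,3/4]$ and satisfying $d(\Delta)\ge H$, with the following property. For all large $n$, every level $\alpha$ test has power at most $\alpha+\zeta$ at some pair of populations with $m_1=1/2+\Delta/\sqrt n$, $m_2=1/2$ and $\Delta$ in the family.*

Call a sequence of level $\alpha$ tests, one for each $n$, *uniformly efficient* over $\mathcal M(p,L)$ if one constant $C$ serves as follows. For each $\Delta$ in Corollary 3.2 and all sufficiently small $\epsilon$, the tests detect $\epsilon\Delta$ at every $n\ge CN(\epsilon\Delta)$.

**Corollary 4.3** *A uniformly efficient sequence exists over $\mathcal M(p,L)$ if and only if $p>4/3$. The test of Section 4.2 is uniformly efficient over all of these classes.*

*4.4. Separation rates.* Fix an integer $s\ge2$ and $q\in[1,\infty]$. Consider the differences whose periodic extensions lie in the Sobolev ball $\|\Delta^{(s)}\|_q\le1$. Let $\rho_n$ be the infimum of the $\rho$ for which one level $\alpha$ test over $\mathcal M(p,L)$ detects all such differences with $\|\Delta\|_q\ge\rho$. The cases $q=1$ and $q=2$ correspond to the two statistics of Sen (2005).

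**Corollary 4.4** *Put $\bar p=\max(p,q,4/3)$. As $n\to\infty$,*
$$\rho_n\asymp n^{-s/(2s+2-2/\bar p)} .$$
*If $\bar p>4/3$, the test of Section 4.2 attains this rate without knowledge of $s$, $p$, $q$ or $L$.*

Ingster's rate $n^{-2s/(4s+1)}$ thus holds exactly when $\max(p,q)\le4/3$. For unrestricted graphs the rate is $n^{-s/(2s+2)}$. This is slower than the usual rate $n^{-s/(2s+1)}$ for *estimating* $\Delta$ in $L_2$ when the $F_a$ are known.

All these results concern orders of magnitude. We have not optimized the constants or studied the test numerically.

## 5 Proofs

We write $x\lesssim y$ for $x\le Cy$, where $C$ depends only on $\alpha$ and the fixed kernel unless stated otherwise. We use Bernstein's inequality, $\|f'\|_p\le2\pi k\|f\|_p$ for $f\in\mathcal T_k$, and the product rule
$$v_p(fg)\le\|f\|_\infty v_p(g)+\|g\|_\infty v_p(f). \tag{4}$$

Let $f$ be periodic. Its translates have $p$-variation at most $2v_p(f)$. Also $\|f(\cdot+x)-f\|_p\le3|x|^{1/p}v_p(f)$. For $|x|\le1$, this follows by summing along a progression of step $x$ and integrating over its starting point; for larger $x$ it is trivial. Integrating these bounds against $kK(kx)$ and $k^2K'(kx)$ gives
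$$v_p(V_kf)\lesssim v_p(f),\qquad \|(V_kf)'\|_p\lesssim k^{1-1/p}v_p(f). \tag{5}$$
The operators $V_k$ are uniformly bounded on every $L_p$. Periodic extension adds at most $1$ to the $p$-variation of a graph, so
$$\|V_km\|_\infty\lesssim1,\qquad v_p(V_km)\lesssim L\qquad\text{for } m\in\mathcal M(p,L). \tag{6}$$

We also use the variation embedding of Sobolev spaces (Friz and Victoir, 2006). For $1/2<\sigma\le1$ and smooth periodic $f$,
$$\{\|f\|_\infty+v_{1/\sigma}(f)\}^2\le C_\sigma\sum_l(1+|l|)^{2\sigma}|f^\wedge(l)|^2 . \tag{7}$$

Finally, write $d=d(\Delta)$ and $\kappa=\kappa(\Delta)$. Since $\|\Delta-V_k\Delta\|_2\le\|\Delta-P_k\Delta\|_2$, we have
$$\|\Delta-V_k\Delta\|_2\le d/2,\qquad d/2\le d(V_k\Delta)\le3d/2\qquad\text{for }k\ge\kappa. \tag{8}$$

**Lemma 5.1** *Consider a sample of size $\nu\ge2$ with binary responses and an arbitrary fractile graph $m$. Let $k^4\le\nu$.*

*(a) For $\psi\in\mathcal T_k$,*
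$$\nu\,E\langle\widehat m-m,\psi\rangle^2\lesssim\|\psi\|_2^2+\|G_m\psi\|_2^2 .$$

*(b) Let $Z(t)=\nu^{-1}\sum_iY_{[i]}\mathbf 1\{(i-1)/(\nu-1)\le t\}-\int_0^tm$ and $e=\widehat m-V_{2k}m$. Then*
$$E\|Z\|_\infty\lesssim\nu^{-1/2},\qquad E\{k\|e\|_\infty+\|e'\|_\infty\}\lesssim1 .$$

PROOF. Put $U_i=F(X_i)$ and $\delta_i=(\nu-1)^{-1}\sum_{j\ne i}\mathbf 1\{U_j<U_i\}-U_i$. Then
$$\langle\widehat m,\psi\rangle=\frac1\nu\sum_iY_i\psi(U_i+\delta_i)=\frac1\nu\sum_iY_i\psi(U_i)+\frac1\nu\sum_iY_i\psi'(U_i)\delta_i+\frac1\nu\sum_iY_iR_i,$$
where $|R_i|\le|\psi''(U_i)|\delta_i^2+\|\psi'''\|_\infty|\delta_i|^3$. The first term has mean $\langle m,\psi\rangle$ and variance at most $\|\psi\|_2^2/\nu$.

Given $U_i$, the variable $\delta_i$ is a centred binomial proportion. Also $\|\psi'''\|_\infty^2\lesssim k^7\|\psi\|_2^2$. Hence
$$ER_i^2\lesssim(k^4\nu^{-2}+k^7\nu^{-3})\|\psi\|_2^2\lesssim\|\psi\|_2^2/\nu,$$
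which bounds the second moment of the third term.

The middle term is a U-statistic with kernel $Y_i\psi'(U_i)(\mathbf 1\{U_j<U_i\}-U_i)$. The conditional mean of this kernel given observation $i$ is zero. Given observation $j$, it is $f(U_j)-\int f$, where $f(u)=\int_u^1g$ and $g=m\psi'$. By Hoeffding's decomposition, the second moment of the middle term is at most $\operatorname{Var}f(U_1)/\nu+Ck^2\|\psi\|_2^2/\nu^2$. For $l\ne0$ we have $f^\wedge(l)=\{g^\wedge(0)-g^\wedge(l)\}/(2\pi il)$. Therefore
$$\operatorname{Var}f(U_1)\lesssim\|\Lambda g\|_2^2\le\|G_m\psi\|_2^2+k^{-2}\|g\|_2^2\lesssim\|G_m\psi\|_2^2+\|\psi\|_2^2 .$$
This proves (a).

For (b), let $S(t)=\nu^{-1}\sum Y_i\mathbf 1\{U_i\le t\}$ and $\delta^*=\max|\delta_i|$. The sum defining $Z(t)$ lies between $S(t-\delta^*)$ and $S(t+\delta^*)$. Thus $\|Z\|_\infty\le\sup_t|S(t)-\int_0^tm|+\delta^*$. Both terms have expectation $O(\nu^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality. For the first term, apply it to the variable that equals $U_i$ if $Y_i=1$ and equals $2$ otherwise.

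Integration by parts gives
$$\|e\|_\infty\le\|Z\|_\infty(\|K_{2k}\|_\infty+\|K_{2k}'\|_1)\lesssim k\|Z\|_\infty .$$
Bernstein's inequality then gives $\|e'\|_\infty\lesssim k^2\|Z\|_\infty$. Since $k^2\le\sqrt\nu$, (b) follows. □

On $\mathcal T_k$, the operator $G_f$ depends only on the Fourier coefficients of $f$ of order at most $2k$. For smooth periodic $f$, its adjoint is found by integrating by parts. Thus
$$G_m=G_{V_{2k}m},\qquad G_f^*\theta=-P_k(f\Lambda\theta)' . \tag{9}$$

PROOF OF THEOREM 3.1. *Lower bound.* If $d>\eta/24$, the bound follows from $N\ge1$ by taking $c$ small. Otherwise put $\delta=12d\le\eta/2$ and
$$B(t)=\int_0^tV_\kappa\Delta,\qquad m=\tfrac12+B/\delta .$$
By (8), $|m-1/2|\le1/8$ and $v_p(m)\le L/8$. By (I), both $m$ and $m+\Delta$ belong to $\mathcal M(p,L)$ and take values in $[1/4,3/4]$.

Let $h(t)=\min\{1,t/\eta,(1-t)/\eta\}$ and $\phi(t)=t+\delta h(t)$. Then $\phi$ is a strictly increasing distribution function on $[0,1]$, with $|\phi'-1|\le\delta/\eta$. The function $B(t)-tB(1)$ belongs to $\mathcal T_{2\kappa}$ and is bounded by $3d$. Hence $\|B''\|_\infty\lesssim\kappa^2d$. Taylor's formula and (R) give
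$$\|m\circ\phi-m-hV_\kappa\Delta\|_\infty\le\delta\|B''\|_\infty\lesssim\kappa^2d^2\le d .$$
Since $h\Delta=\Delta$, (8) now yields
$$\|m\circ\phi-(m+\Delta)\|_2\lesssim d . \tag{10}$$

Take binary responses. Let population 2 have a uniform covariate and graph $m$. Consider two choices for population 1.

- The covariate is uniform and $P(Y=1\mid X=x)=m(x)+\Delta(x)$. The graphs then differ by $\Delta$.
- The covariate has distribution function $\phi$ and $P(Y=1\mid X=x)=m(\phi(x))$. The fractile graph is then $m$, so $H_0$ holds.

The first law has density at least $1/4$ on $[0,1]\times\{0,1\}$. By (10), the $\chi^2$ divergence of the second law from the first is at most
$$16\{\|\phi'-1\|_2^2+\|m\circ\phi-m-\Delta\|_2^2\}\le C_\eta d^2 .$$
The total variation distance between the two laws of the data is therefore at most $\frac12\{\exp(C_\eta nd^2)-1\}^{1/2}$. This is less than $1-2\alpha$ when $nd^2\le c$. No level $\alpha$ test can then detect $\Delta$.

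*Upper bound.* We use the test of Section 4.2 with a fixed score $\psi$ in place of $\widehat\psi$. Under $H_0$, once the responses are made binary, the pairs $(F_a(X_a),Y_a)$ have the same law in both populations. So $D_1,\dots,D_r$ are independent and symmetrically distributed. For any score independent of them, the rejection probability is at most $2^{-r}$.

Let $n\ge Cd^{-2}$. By (R), $n\ge C\kappa^4$, so $k\ge2\kappa$ if $C$ is large. Let $(p_*,L_*)$ be either $(p,L)$ or $(\infty,1)$, according to which term attains the maximum in $d(V_\kappa\Delta)$. Then $m_1,m_2\in\mathcal M(p_*,L_*)$, and $v_{p_*}(B)\ge L_*d/2$ by (8).

Choose a partition that nearly attains $v_{p_*}(B)$. Duality for the vector of increments gives a step function $\psi_0$ with $|\psi_0|\le1$ such that
$$\langle\psi_0,B'\rangle\ge L_*d/4,\qquad|\langle\psi_0,g'\rangle|\le v_{p_*}(g)\quad\text{for all smooth }g .$$
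Take $\psi=V_\kappa\psi_0\in\mathcal T_k$. Then $\|\psi\|_2\le1$ and $\langle\psi,\Delta\rangle\ge L_*d/4$.

If $\theta\in\mathcal T_k$ has norm one, (7) gives $\|\Lambda\theta\|_\infty+v_1(\Lambda\theta)\lesssim1$. By (9) and (4)–(6),
$$|\langle G_{m_a}\psi,\theta\rangle|=\big|\big\langle\psi_0,\{V_\kappa(\Lambda\theta\cdot V_{2k}m_a)\}'\big\rangle\big|\lesssim L_* .$$
Lemma 5.1(a) gives $E\langle D_j-\Delta,\psi\rangle^2\lesssim L_*^2/\nu$. Hence $P(\langle D_j,\psi\rangle\le0)\lesssim1/(\nu d^2)$. A union bound over $j$ completes the proof. □

Corollary 3.2 follows because $\epsilon\Delta$ satisfies (R) and (I) for small $\epsilon$.

The next lemma describes the differences that the test of Section 4.2 can miss. It makes no assumption on the graphs.

**Lemma 5.2** *Run that test with any $k$ satisfying $2\le k\le\nu^{1/4}$, and any positive weights with $w_l=w_{-l}$ and $\sum_{|l|\le k}w_l^2\le C_0$. Suppose that its power at a pair of populations is less than $1-\alpha$. Put $k'=\lfloor k/2\rfloor$. Then there are $\theta_0,\theta_1,\theta_2\in\mathcal T_k$ and smooth periodic functions $f_1,f_2$ such that*
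$$\sqrt\nu\,V_{k'}\Delta=V_{k'}\theta_0-V_{k'}(f_1\Lambda\theta_1+f_2\Lambda\theta_2)', \tag{11}$$
$$\sum_{a=0}^2\sum_lw_l|\theta_a^\wedge(l)|^2\lesssim1,\qquad\|f_a-V_{2k}m_a\|_\infty+\|(f_a-V_{2k}m_a)'\|_\infty\lesssim1\quad(a=1,2). \tag{12}$$
*The constants may also depend on $C_0$.*

PROOF. Put $e_a=\widetilde m_a-V_{2k}m_a$. By Lemma 5.1(b), there is an event $\Omega$ of probability at least $1-\alpha/2$ on which $k\|e_a\|_\infty+\|e_a'\|_\infty\lesssim1$ for $a=1,2$. Condition on an outcome of $(\widetilde m_1,\widetilde m_2)$ in $\Omega$. By (9),
$$\|(G_{m_a}-G_{\widetilde m_a})\psi\|_2\le\|e_a\|_\infty\|\psi'\|_2\lesssim\|\psi\|_2 .$$
Lemma 5.1(a) therefore gives
$$\nu\,E\langle D_j-\Delta,\psi\rangle^2\lesssim\|J\psi\|^2,\qquad\psi\in\mathcal T_k .$$

Define $\theta=\sqrt\nu\,\Gamma P_k\Delta$ and $\xi_j=\sqrt\nu\,\Gamma(D_j-P_k\Delta)$. The operator $J\Gamma^*=J(J^*J)^{-1}J^*$ is an orthogonal projection. Taking $\psi=\Gamma^*x$ in the last display gives
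$$E\langle\xi_j,x\rangle^2\lesssim\|x\|^2,\qquad x\in\mathcal T_k^3 . \tag{13}$$

Put $\tau^2=\langle\theta,Q\theta\rangle$. For $j\ge1$,
$$\nu\langle\widehat\psi,D_j\rangle=\tau^2+\langle Q\theta,\xi_0+\xi_j\rangle+\langle Q\xi_0,\xi_j\rangle .$$
By (13), the second term has second moment $\lesssim\|Q\theta\|^2\lesssim\tau^2$. By independence and two applications of (13), the third has second moment $\lesssim E\|Q\xi_0\|^2\lesssim\operatorname{tr}Q^2\lesssim1$. When $\tau>0$, the conditional probability of accepting $H_0$ is thus $\lesssim(\tau^2+1)/\tau^4$.

If $\tau$ exceeded a large constant throughout $\Omega$, the power would be at least $1-\alpha$. So $\tau\lesssim1$ for some outcome in $\Omega$. For that outcome take $f_a=\widetilde m_a$ and $(\theta_0,\theta_1,\theta_2)=\theta$. Then (12) holds. Since $J^*\Gamma$ is the identity, (9) gives
$$\sqrt\nu\,P_k\Delta=J^*\theta=\theta_0-P_k(f_1\Lambda\theta_1+f_2\Lambda\theta_2)' .$$
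Applying $V_{k'}$, and using $V_{k'}P_k=V_{k'}$, we obtain (11). □

PROOF OF THEOREM 4.1. Part (a) was shown in the proof of Theorem 3.1, since $\widehat\psi$ is independent of $D_1,\dots,D_r$.

For (b), constants may depend on $p_0$. Let $k\ge2$, and suppose that the power is less than $1-\alpha$ at a pair with graphs in $\mathcal M(p,L)$. The weights (3) are square summable, so Lemma 5.2 applies.

Put $\sigma=\max(1/p_0,2/3)$. Because $\sigma<3/4$,
$$(1+|l|)^{2\sigma-2}\lesssim w_l .$$
Since $1/\sigma\le p$, (7) and (12) give $\|\Lambda\theta_a\|_\infty+v_p(\Lambda\theta_a)\lesssim1$.

The same bound holds for $\int_0^tV_{k'}\theta_0$. Indeed, up to an additive constant, this function is $\theta_0^\wedge(0)\,t$ plus a trigonometric polynomial whose $l$-th coefficient, for $l\ne0$, has modulus at most $|\theta_0^\wedge(l)|/|l|$.

By (6) and (12), $\|f_a\|_\infty\lesssim1$ and $v_p(f_a)\lesssim L$. Integrate (11) and apply (4) and (5). The integral of $\sqrt\nu\,V_{k'}\Delta$ is seen to have oscillation $\lesssim1$ and $p$-variation $\lesssim L$. That is,
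$$d(V_{k'}\Delta)\lesssim\nu^{-1/2}. \tag{14}$$

Now assume (R) and $n\ge Cd^{-2}$. For large $C$ we have $k'\ge\kappa$, so the left side of (14) is at least $d/2$ by (8). This contradicts (14) when $C$ is large enough. □

PROOF OF THEOREM 4.2. We use a mixture over scales, as in Spokoiny (1996). For $j=1,\dots,M$, divide $[1/4,3/4]$ into $2^j$ equal intervals. Let $\chi_{ji}$ equal $1$ on the left half of the $i$-th interval, $-1$ on its right half, and $0$ elsewhere. These Haar functions are orthogonal. Put $b=4LH$, and let the family consist of all the functions
$$\Delta=b\,2^{j/4}\sum_{i=1}^{2^j}\varepsilon_i\chi_{ji},\qquad 1\le j\le M,\quad\varepsilon_i=\pm1 .$$
On each of the $2^j$ intervals, $A$ has an increment of modulus $b\,2^{j/4}2^{-j-2}$. Hence $v_p(A)\ge v_{4/3}(A)\ge b/4$, and so $d(\Delta)\ge H$. For large $n$, all the graphs $1/2+\Delta/\sqrt n$ belong to $\mathcal M(p,L)$.

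Take uniform covariates and binary responses. Draw $j$ uniformly and draw the signs independently and uniformly. Let $\Delta$ and $\Delta^\dagger$ be two independent draws. Under $m_1=m_2=1/2$, the likelihood ratio of the mixture has second moment
$$E\{1+4\langle\Delta,\Delta^\dagger\rangle/n\}^n\le E\exp\{4\langle\Delta,\Delta^\dagger\rangle\}\le1+M^{-1}e^{2b^4}. \tag{15}$$
To obtain the last bound, note that the inner product vanishes when the scales differ. At a common scale $j$, the exponent is $2b^22^{-j/2}$ times a sum of $2^j$ independent signs, and $\cosh x\le e^{x^2/2}$.

For large $M$, the total variation distance between the mixture and the null law is at most $\zeta$. The average power is then at most $\alpha+\zeta$. □

PROOF OF COROLLARY 4.3. For $p>4/3$, combine Theorem 4.1 with the lower bound of Corollary 3.2.

For $p\le4/3$, suppose that a sequence is uniformly efficient with constant $C$. Apply Theorem 4.2 with $\zeta<1-2\alpha$. If $H$ is large, Corollary 3.2 gives $N(\Delta/\sqrt n)\le n/C$ for every member of the finite family and all large $n$. The $n$-th test would then detect all the differences $\Delta/\sqrt n$, contradicting Theorem 4.2. □

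PROOF OF COROLLARY 4.4. Here constants may depend on everything except $n$. Let $j$ be an integer of order $n^{1/(2s+2-2/\bar p)}$. Then $j=O(n^{2/9})$, and the asserted rate is $j^{-s}\asymp j^{1-1/\bar p}n^{-1/2}$.

*Upper bound.* Since $K$ has vanishing moments of all positive orders, $\|\Delta-V_j\Delta\|_q\lesssim j^{-s}$. As $q\le\bar p$, it suffices to show that power below $1-\alpha$ implies
$$\|V_j\Delta\|_{\bar p}\lesssim j^{1-1/\bar p}n^{-1/2}. \tag{16}$$

Suppose first that $\bar p>4/3$. Apply (14) over the class $\mathcal M(\bar p,L)$, which contains $\mathcal M(p,L)$. The function $B(t)=\int_0^tV_{k'}\Delta$ then satisfies $v_{\bar p}(B)\lesssim n^{-1/2}$. For large $n$ we have $2j\le k'$, so $V_j\Delta=B(1)+\{V_j(B-tB(1))\}'$. Now (5) gives (16).

If $\bar p=4/3$, run the test with $k=2j$ and $w_l=(1+|l|)^{-2/3}+k^{-1/2}$. The level is unaffected, and Lemma 5.2 applies. By (12) and the Cauchy–Schwarz inequality,
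$$\|\theta_a\|_2\lesssim k^{1/4},\qquad\|(\Lambda\theta_a)'\|_2\lesssim k^{1/4},\qquad\|\Lambda\theta_a\|_\infty\lesssim1 .$$
By (5), (6) and (12), $\|f_a\|_\infty\lesssim1$ and $\|f_a'\|_{4/3}\lesssim k^{1/4}$. Differentiating the products in (11) gives (16).

*Lower bound.* Fix a nonzero $C^\infty$ function with integral zero and compact support in $(0,1)$. Let $b_1,\dots,b_j$ be its copies, rescaled horizontally to $j$ equal subintervals of $[1/4,3/4]$. For a small constant $c_0$, take
$$\Delta=c_0j^{-s}\sum_i\varepsilon_ib_i\quad\text{if }\bar p\in\{p,4/3\},\qquad\Delta=c_0j^{-s+1/q}b_1\quad\text{otherwise},$$
where $\varepsilon_i=\pm1$. In both cases $\|\Delta^{(s)}\|_q\le1$ and $\|\Delta\|_q\asymp j^{-s}$, and (I) holds for large $n$.

If $\bar p=4/3$, choose the signs at random and take $m_2=1/2$. The calculation in (15) bounds the second moment of the likelihood ratio by $\exp(Cn^2j^{-4s-1})$. This is as close to one as we wish when the constant in $j$ is large.

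If $\bar p>4/3$, take all the signs positive. Then $d\asymp j^{-s-1+1/\bar p}$; for the upper estimate, use $v_p\le v_1^{1/p}v_\infty^{1-1/p}$. Also $\|\Delta\|_2\lesssim jd$ and $\|\Delta-P_k\Delta\|_2\lesssim(j/k)^9\|\Delta\|_2$, so $\kappa\lesssim j^{10/9}$. Since $d\lesssim j^{-9/4}$, condition (R) holds for large $n$. When the constant in $j$ is large, $nd^2<c$, and Theorem 3.1 shows that $\Delta$ cannot be detected. □
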